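# ASYMPTOTICALLY OPTIMUM KERNELS OF HIGH ORDER IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

Consider the constant in the asymptotic minimax risk of kernel estimates of a $d$-dimensional density at an interior point, when the Taylor remainder there has order $k$. We give an explicit expression which is within an absolute factor of this constant for all $k$ and $d$, and is asymptotic to it as $k\to\infty$, uniformly in $d$. The optimal kernel is supported by a ball and $\lfloor (k-1)/2\rfloor$ detached shells. Limit laws for the shells and for the location of the bias are found when $k\to\infty$ and $k/(2k+d)$ converges. For fixed $d$ and $k\to\infty$, the usual radial polynomial kernels have limiting efficiency $(2/\pi)^d$, while an explicit rational kernel has limiting efficiency 1. All limits in $k$ and $d$ are taken after the limit in the sample size.

## 0. Introduction

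Suppose $f(0)=\alpha>0$ is to be estimated from $n$ independent observations with density $f$ on $R^d$, and that near 0 the density is within $m\|x\|^k$ of its Taylor polynomial of degree $k-1$. Write

$$N=2k+d,\qquad a=2k/N,\qquad b=d/N .$$

Sacks and Ylvisaker [11] treated kernel estimates which attain the optimal rate over a range of values of $\alpha$. Under their Assumption A, which makes 0 interior to the support, the least maximum mean square error is asymptotic to $c(k,d)\,\alpha^a m^{2b}n^{-a}$, where

$$c(k,d)=\min\{V(G)+B(G)^2\},\qquad V(G)=\int G^2,\quad B(G)=\int|G|\,\|u\|^k. \tag{0.1}$$

The minimum is over kernels of order $k$, meaning that $\int G=1$ and $\int Gu^j=0$ for $1\le|j|\le k-1$. By [10] and [11] it is attained by

$$\hat G=\operatorname{sgn}P\cdot(|P|-\theta\|u\|^k)_+,\qquad \theta=B(\hat G), \tag{0.2}$$

for a polynomial $P$ of degree less than $k$. For any kernel of order $k$, minimizing $V+B^2$ over the bandwidth gives

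$$c(G)=(V/a)^a(B^2/b)^b,$$

and we call $c(k,d)/c(G)$ the efficiency of $G$.

For $k\le2$ the solution is explicit. Beyond that, $P$ has to be computed from nonlinear equations. The examples in [11] stop at $k=4$, and the efficiencies there, although followed out to $d=\infty$, are all for $k=2$. We ask what lies in the other direction. How does $c(k,d)$ grow with $k$, what does $\hat G$ come to look like, and does the choice of kernel remain unimportant?

The answers are simplest for $d=1$. As $k\to\infty$,

$$c(k,1)\sim 2k/\pi^2, \tag{0.3}$$

whereas the order-$k$ versions of the Rosenblatt and Epanechnikov kernels have $c(G)\sim k/\pi$. Their efficiency therefore falls to $2/\pi$. The optimal kernel is not confined to a window. In the limit half of its sign changes lie outside $[-1,1]$, and for $r\ge1$ the fraction of its maximum bias that arises from $|u|>r$ is $1/r$.

The general statements need more notation. Let $\omega$ be the volume of the unit ball, $\sigma=d\omega$, $l=\lfloor(k-1)/2\rfloor$ and $\beta=\pi k/N$. Put

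$$\Pi=\prod_{j=1}^{l}\frac{\sin(\pi(2j+d)/N)}{\sin(2\pi j/N)},\qquad J=\frac2\pi\int_0^{\pi b/2}\frac{2x}{\sin2x}\,dx,$$

$$\bar c(k,d)=N\,\Pi^2e^{J}\Big(\frac{\sin2\beta}{\pi\sigma}\Big)^{a}\Big(\frac{b\sin^2\beta}{2}\Big)^{b}. \tag{0.4}$$

Theorem 1 says that $(c/\bar c)^{1/b}$ lies between two absolute positive constants, and tends to 1 as $k\to\infty$, uniformly in $d$. Theorem 2 describes $\hat G$ when $k\to\infty$ and $\beta$ converges. Theorem 3 shows that a polynomial multiple of $1/(1+\|u\|^{N})$ has efficiency bounded below over all $k$ and $d$, and tending to 1 when $d/k\to0$.

Minimax weights for a bounded Taylor remainder go back to Legostaeva and Shiryaev [8]. Polynomial kernels of high order were studied by Gasser, Müller and Mammitzsch [5]. The closest earlier work is that of Fan et al. [4], Cheng, Fan and Marron [2] and Armstrong and Kolesár [1]. They use (0.1) as a benchmark for local polynomial fitting and find high efficiencies at low orders. Young [14] gives explicit regression constants in every dimension for smoothness at most 2, and McDonald [9] studies global rates in growing dimension at fixed smoothness. We know of no earlier determination of the behavior of (0.1) or (0.2) for large $k$. Only kernel estimates are considered here; for their comparison with all estimates, see Donoho and Liu [3].

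The proof turns (0.1) into an interpolation problem in a strip, with an $L^2$ norm on one edge and a Wiener algebra norm on the other. For the lower bound we test against a Blaschke product, damped where its phase degenerates. This device is due to Szehr and Zarouf [13], who used it on the disc to obtain orders of magnitude. The matching upper bound comes from superposing explicit kernels of orders $k,3k,5k,\dots$ with Fejér weights.

## 1. The optimal constant

Constants $C$, and those implied by $O$ and $\asymp$, do not depend on $k$ or $d$. They may depend on quantities declared to be fixed. The symbol $o(1)$ refers to $k\to\infty$ and is uniform in $d$.

Averaging over the orthogonal group preserves the order of a kernel and does not increase $V$ or $B$, so we may take $G(u)=g(\|u\|)$. Set

$$\psi(t)=\sigma g(e^t)e^{(k+d)t},\qquad F(z)=\int\psi(t)e^{zt}dt=\int G\,\|u\|^{k+z}du$$

on the strip $-N/2\le\operatorname{Re}z\le0$, in the $L^2$ sense on the left edge. Then $B=\|\psi\|_1$ and

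$$\sigma V=U(\psi):=\int\psi^2e^{-Nt}dt=\frac1{2\pi}\int|F(-N/2+iy)|^2dy .$$

The kernel has order $k$ if and only if $F(-k)=1$ and $F(-\nu)=0$ for all $\nu\in\Lambda=\{k-2j:1\le j\le l\}$. Define

$$\kappa=\frac{e^{-J/2}}{2\Pi\cos\beta},\qquad U_0=\frac{k\tan\beta}{\pi},\qquad B_0=b\tan\beta\sqrt{N/8},\qquad S=\frac{\sqrt{2N}}{\pi}.$$

Since $\beta=\pi a/2=\pi/2-\pi b/2$, we have

$$SB_0=(b/a)U_0\asymp k,\qquad S^2=2k/(\pi\beta),\qquad B_0^2\asymp k\beta. \tag{1.1}$$

Call a real $\psi$ *admissible* if $\|\psi\|_1$ and $U(\psi)$ are finite, $F(-k)=\kappa$, and $F$ vanishes on $-\Lambda$. For the kernel $G$ that corresponds to $\psi/\kappa$, substitution in (0.4) gives

$$c(G)/\bar c=(U(\psi)/U_0)^a(\|\psi\|_1/B_0)^{2b}. \tag{1.2}$$

We now introduce the functions on which both bounds rest. Write $w=\pi z/N$ and $\beta_\nu=\pi\nu/N$, and let

$$R(z)=\frac{\sin\beta}{\sin(\beta-w)}\prod_{\nu\in\Lambda}\frac{\sin(w+\beta_\nu)}{\sin(w-\beta_\nu)},\qquad L(w)=\frac1\pi\int_0^w\frac{2x\,dx}{\sin2x},\qquad \chi(w)=e^{L(w+\pi/2)} .$$

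The product has modulus 1 on both edges of the strip. On the left edge $w=-\pi/2+iv$,

$$|R(z)|=|R(-z)|=\sin\beta\,(\sinh^2v+\cos^2\beta)^{-1/2},\qquad \frac1{2\pi}\int|R|^2dy=U_0 . \tag{1.3}$$

The function $L$ is odd. It is analytic and bounded on $|\operatorname{Re}w|\le\pi/2$ away from $\pm\pi/2$, and $L(iv)=i\delta(v)$ with $\delta$ real and $|\delta'|\le1$. Comparing derivatives, and values at $-\pi/4$, gives

$$L(w)+L(w+\pi/2)=\tfrac12\log(-\cot w). \tag{1.4}$$

Hence $|\chi|=1$ on the left edge, $\chi(-\beta)=e^{J/2}$, and $\chi(iv)=(\coth v)^{1/2}e^{i\pi/4-i\delta(v)}$ for $v>0$.

For odd $p$ let $R_p$ be the function $R$ formed for $(pk,pd)$, a pair with the same angle $\beta$. Put

$$F_p(z)=p^{-1/2}R_p(z)\,e^{(p-1)L(w/p)}/\chi(w/p).$$

This is analytic inside the strip, continuous up to the edges, and exponentially small at infinity. By Cauchy's theorem and Fourier inversion it is the transform of a real function $\psi_p$. Every $F_p$ vanishes on $-\Lambda$. Also $F_1(-k)=\kappa$ and $U(\psi_1)=U_0$, while $F_p(-k)=0$ for $p\ge3$.

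For the lower bound fix $0<\epsilon\le1$ and put

$$\frac1{D(w)}=1-\epsilon\cos w\Big(\frac{\sin w}{\sin\beta}+\frac{\sin\beta}{\sin w}\Big),\qquad E(z)=R(-z)\chi(w)D(w)^2,$$

$$q(t)=\frac1{2\pi}\int E(iy)e^{iyt}dy .$$

On the strip $\operatorname{Re}\sin2w\le0$ and $\operatorname{Re}\cot w\le0$, so $|D|\le1$. The factor $D^2$ makes $E$ continuous at 0.

On the right edge we use the variables $z=ik\eta$, $v=\beta\eta$ and $\xi=\sinh v/\sin\beta\ge\eta$.

**LEMMA 1.** *For $\eta>0$, $R(ik\eta)=(1+\xi^2)^{-1/2}e^{i\Theta(\eta)}$, where:*

(i) *$\Theta=\pi/2+k\Phi+O(1/k)$, together with all derivatives, on compact subsets of $(0,\infty)$. Here $\Phi$ is smooth in $(\beta,\eta)\in[0,\pi/2]\times(0,\infty)$ and*

$$\Phi'=\tfrac12\log(1+\xi^{-2}),\qquad \Phi''=-\beta\coth v/(1+\xi^2).$$

(ii) *$0\le\Theta'\le Ck\eta^{-1/4}$.*

(iii) *For large $k$, $|\Theta''|\ge\frac12k|\Phi''|\,\xi^2/(1+\xi^2)$ for all $\eta>0$.*

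PROOF. Let $\varphi(x,\eta)=\arg(\cos\beta x\sinh v+i\sin\beta x\cosh v)$. Dividing inside the argument by $\beta$ shows that $\varphi$ is smooth for $0\le x\le1$, $\eta>0$ and $0\le\beta\le\pi/2$. Let $\sum'$ run over $\nu\in\Lambda\cup\{k\}$, with the term $\nu=k$ halved. Then

$$\Theta=\frac\pi2-2{\sum}'\varphi(\nu/k,\eta),\qquad \Theta'={\sum}'\frac{\beta\sin2\beta_\nu}{\sinh^2v+\sin^2\beta_\nu}.$$

For smooth $h$ with $h(0)=0$, the trapezoidal rule gives $(2/k)\sum'h(\nu/k)=\int_0^1h+O(k^{-2})$, whatever the parity of $k$. This proves (i) with $\Phi=-\int_0^1\varphi\,dx$.

With $x=\nu/k$, a term of $\Theta'$ is at most $Cx/(\eta^2+x^2)\le Cx^{-3/4}\eta^{-1/4}$, and (ii) follows. Finally, all terms of $\Theta''$ have the same sign. Replacing $\sin^2\beta_\nu$ by $\sin^2\beta$ in their denominators gives

$$|\Theta''|\ge|\Phi''|\,\frac{\xi^2}{1+\xi^2}\cdot\frac{2\beta}{\sin^2\beta}{\sum}'\sin2\beta_\nu ,$$

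and the last factor is $k(1+o(1))$ by the same rule. ∎

For $t>0$ let $\eta=\eta(t)$ solve $\Phi'(\eta)=t$. When $v$, $\xi$ or $D=D(iv)$ appears as a function of $t$, it is evaluated at this point. Put

$$\Psi(t)=\Phi(\eta)-t\eta,\qquad \Omega(t)=k\Psi(t)+\delta(v).$$

Then $\Omega'=-k\eta+O(1)$ on compact subsets of $(0,\infty)$. With $r=e^t$,

$$\xi=(r^2-1)^{-1/2},\qquad \tanh v=\frac{\sin\beta}{\sqrt{r^2-\cos^2\beta}},\qquad \int_0^\infty S\tanh v\,dt=2B_0 . \tag{1.5}$$

Three standard facts will be used.

*Stationary phase* ([7], Theorems 7.7.1 and 7.7.5). Let $A$ and the real function $\Phi$ range over bounded sets of $C^\infty$ functions. Suppose $A$ is supported in a fixed compact interval, near which $|\Phi''|$ is bounded below. Then

$$\sqrt{\frac K{2\pi}}\int Ae^{iK(\Phi-t\eta)}d\eta=\frac{A(\eta)}{|\Phi''(\eta)|^{1/2}}\,e^{iK(\Phi(\eta)-t\eta)\pm i\pi/4}+O\Big(\frac1{K(1+t^2)}\Big). \tag{1.6}$$

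On the right $\Phi'(\eta)=t$, the sign is that of $\Phi''$, and the main term is 0 if there is no such $\eta$.

*Van der Corput's lemma* ([12], Chapter VIII, §1.2). If $\phi$ is real and $|\phi''|\ge K$ on an interval, then over that interval $|\int Ae^{i\phi}|\le CK^{-1/2}(\sup|A|+\int|A'|)$.

*Carlson's inequality* ([6]). We have $\|\psi\|_1^2\le C\|\psi\|_2\|t\psi\|_2$. By Plancherel's theorem the right side is a constant times $\|F\|_2\|F'\|_2$ on the imaginary axis, in any linear parametrization of that axis.

**LEMMA 2.** *Fix $p$ and $\epsilon$. For all $k$ and $d$, $\|\psi_p\|_1\le CB_0$ and $\|q\|_\infty\le C\sqrt k\,S$. Moreover*

$$\big\|\psi_p-S\tanh v\,\cos(p\Omega)\,1_{t>0}\big\|_1=o(B_0), \tag{1.7}$$

$$\big\|q-S\operatorname{Re}\big(\overline{D^2}e^{i\Omega}\big)1_{t>0}\big\|_\infty=o(S). \tag{1.8}$$

PROOF. Let $\Theta$ be the phase of Lemma 1 for $(pk,pd)$. Then

$$\psi_p(t)=\frac{pk}\pi\operatorname{Re}\int_0^\infty Ae^{i\Theta-ipk\eta t}d\eta,\qquad A=\Big(\frac{\tanh v}{p(1+\xi^2)}\Big)^{1/2}e^{ip\delta-i\pi/4}.$$

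The function $q$ is given by the same integral with $p=1$ and

$$A=\Big(\frac{\coth v}{1+\xi^2}\Big)^{1/2}e^{i\delta-i\pi/4}\,\overline{D^2},\qquad \frac1D=1-i\epsilon(\xi-\xi^{-1})\cosh v .$$

Put $\ell=\tanh v/\beta\le\eta$. Since $(\log\xi)'=1/\ell$, both amplitudes satisfy $|A'|\le C|A|/\ell$. Take a smooth partition of unity $\sum_j\zeta(2^{-j}\xi)=1$, with $\zeta\ge0$ supported in $[\frac12,2]$. On the $j$th block $\ell$ varies by a bounded factor, and the length of the block in $\eta$ is $O(\ell)$.

By Carlson's inequality and Lemma 1(ii), the $j$th piece of $\psi_p$ has squared $L^1$ norm at most

$$C\frac{\beta\ell}{1+4^j}\,(1+k\ell^{3/4})\le Ck\beta\,2^{-|j|/4}.$$

Summing the square roots and using (1.1) gives $\|\psi_p\|_1\le CB_0$.

On the $j$th block $|D|\le C2^{-|j|}$. By van der Corput's lemma and Lemma 1(iii), for large $k$ the $j$th piece of $q$ is bounded by

$$Ck\,(k|\Phi''|)^{-1/2}(1+2^{-j})\Big(\frac{\coth v}{1+4^j}\Big)^{1/2}4^{-|j|}\le CS\,2^{-|j|}.$$

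For every $k$, integrating $|A|$ and using $\beta\coth v\le\beta+1/\eta$ gives $\|q\|_\infty\le Ck\beta^{-1/2}\le C\sqrt k\,S$.

Thus the pieces with $|j|>j_0$ contribute to (1.7) and (1.8) at most $B_0$ and $S$, respectively, times a quantity that tends to 0 as $j_0\to\infty$. The same holds for the corresponding parts of the main terms. For (1.7) this is because $S\tanh v\,|dt|=S\beta\,d\eta/(1+\xi^2)$ and $d\eta\le d\xi$.

To the pieces with $|j|\le j_0$ apply Lemma 1(i) and (1.6). The amplitudes $\beta^{-1/2}A$ in the first case and $\beta^{1/2}A$ in the second are smooth uniformly in $\beta$. The constant phases $\pi/2$, $-\pi/4$, $-\pi/4$ cancel, and the stated main terms result. ∎

**LEMMA 3.** *For fixed odd $p\ge3$, both $U(\psi_p)$ and $\int\psi_1\psi_pe^{-Nt}dt$ are $o(k)$.*

PROOF. On the left edge $w=-\pi/2+iv$, put $x=\pi/(2p)$. A factor of the product in $R_p$, with angle $\gamma\in(0,\beta)$, has squared modulus

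$$1-\frac{\sin2x\,\sin2\gamma}{\sinh^2(v/p)+\sin^2(\gamma+x)}\le1-\frac{\sin2x\,\sin2\gamma}{\cosh^2(v/p)} .$$

For large $k$ the sum of the $\sin2\gamma$ is at least $k\beta/C$. Also $|\sin(\beta-w/p)|\ge\cosh(v/p)/C$, and the remaining factors of $F_p$ are bounded. Hence

$$|F_p|\le C\beta\,h(v),\qquad h(v)=\operatorname{sech}(v/p)\exp\{-C^{-1}k\beta\operatorname{sech}^2(v/p)\}.$$

Since $N\beta=\pi k$, Plancherel's theorem reduces the claim to $\int(|F_1|+|F_p|)h\,dv\to0$.

If $\beta\le k^{-1/2}$, then $|F_1|+|F_p|\le C\beta$ by (1.3), and we are done. Otherwise $k\beta\ge\sqrt k$. For $|v|\ge1$ the sum $|F_1|+|F_p|$ is bounded, and dominated convergence applies. For $|v|\le1$ we have $|F_1|\le\tan\beta\le Ck$ and $h\le\exp(-\sqrt k/C)$. ∎

**THEOREM 1.** *Define $\Delta(k,d)$ by $c(k,d)=\bar c(k,d)\,e^{b\Delta(k,d)}$. Then $\Delta$ is bounded over all integers $k,d\ge1$, and $\sup_d|\Delta(k,d)|\to0$ as $k\to\infty$.*

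PROOF. We begin with the lower bound. The only poles of $E$ in the strip are simple, at $-k$ and the points of $-\Lambda$. The residue theorem gives

$$q(t)-e^{-Nt/2}\tilde q(t)=\sum_{\nu\in\Lambda\cup\{k\}}\rho_\nu e^{-\nu t},\qquad \tilde q(t)=\frac1{2\pi}\int E(-N/2+iy)e^{iyt}dy. \tag{1.9}$$

By (1.3), $\|\tilde q\|_2^2\le U_0$. The residue at $-k$ is

$$\rho_k=(N/\pi)\,\Pi\,e^{J/2}\sin\beta\,(1+2\epsilon\cos\beta)^{-2}.$$

As $\cos\beta\le\pi b/2$, it follows that $\rho_k\kappa\ge e^{-2\pi\epsilon b}U_0/a$. Integrate (1.9) against an admissible $\psi$, and use the Cauchy–Schwarz inequality and (1.1). The result is

$$e^{-2\pi\epsilon b}\le a\Big(\frac{U(\psi)}{U_0}\Big)^{1/2}+b\,\frac{\int q\psi}{SB_0}. \tag{1.10}$$

Replacing $\psi(t)$ by $e^{ks}\psi(t-s)$ is a change of bandwidth. It preserves admissibility, and multiplies $\|\psi\|_1$ by $e^{ks}$ and $U$ by $e^{-ds}$. Choose $s$ so that $(U/U_0)^{1/2}=\|q\|_\infty\|\psi\|_1/(SB_0)$. By (1.10) the common value is at least $e^{-2\pi\epsilon b}$. Then (1.2) yields

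$$\Delta\ge-4\pi\epsilon-2\log(\|q\|_\infty/S).$$

By Lemma 2, $\inf_d\Delta$ is finite for each $k$. Also $\|q\|_\infty\le S(1+o(1))$ by (1.8), and $\epsilon$ is arbitrary, so $\liminf_k\inf_d\Delta\ge0$.

For the upper bound, the admissible function $\psi_1$ shows by (1.2) and Lemma 2 that $\Delta\le C$. Now fix an even integer $M$ and put

$$\psi^{(M)}=\sum_{p<M,\ p\text{ odd}}\frac{M-p}{M-1}\,\psi_p,\qquad g_M(x)=\sum_{p<M,\ p\text{ odd}}\frac{M-p}{M-1}\cos px .$$

The function $\psi^{(M)}$ is admissible. If $K_M$ is the Fejér kernel, normalized to have mean 1, then

$$g_M(x)=\frac{M\,[K_M(x)-K_M(x+\pi)]}{4(M-1)}=\frac{\sin^2(Mx/2)\cos x}{(M-1)\sin^2x}.$$

So $g_M\cos x\ge0$, and the mean of $|g_M|$ lies between $\frac12$ and $M/(2M-2)$.

By (1.7), $\psi^{(M)}$ is within $o(B_0)$ in $L^1$ of $S\tanh v\;g_M(\Omega)1_{t>0}$. Average over the periods of $\Omega$, whose lengths are $O(1/k)$ on compact sets. Together with (1.5) and Lemma 3 this gives

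$$\|\psi^{(M)}\|_1\le\Big(\frac M{M-1}+o(1)\Big)B_0,\qquad U(\psi^{(M)})=U_0+o(k),\qquad U(\psi^{(M)}-\psi_1)=o(k). \tag{1.11}$$

By (1.1), $U(\psi^{(M)})/U_0=1+o(b/a)$. Hence (1.2) gives $\Delta\le2\log(M/(M-1))+o(1)$, and $M$ is arbitrary. ∎

## 2. The shape of the optimal kernel

The minimizer in (0.1) is unique by strict convexity, and hence radial. So $P$ is a polynomial in $r^2=\|u\|^2$ of degree at most $l$. Integrating $P$ against $\hat G$ shows that $P(0)=V+B^2>0$.

**LEMMA 4.** *For all $k$ and $d$, $P$ has exactly $l$ positive zeros $r_1<\dots<r_l$. The set of radii at which $\hat G\ne0$ consists of $l+1$ intervals separated by these zeros. The first contains 0, and the signs of $\hat G$ on them alternate.*

PROOF. If $\hat G$ had fewer than $l$ sign changes, some nonzero polynomial in $r^2$ of degree at most $l$, vanishing at 0, would have the sign of $\hat G$. This contradicts the moment conditions. So $P$ has $l$ simple positive zeros, and $\hat G$ is nonzero somewhere in each of the $l+1$ intervals they determine.

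By Descartes' rule, $(P/r^k)'$ has at most $l$ positive zeros. It has one in each $(r_i,r_{i+1})$ and one in $(r_l,\infty)$. Thus $|P|/r^k$ is decreasing on the first interval and unimodal on the others. Now apply (0.2). ∎

**THEOREM 2.** *Let $k\to\infty$, with $d$ varying so that $\beta\to\beta^*\in[0,\pi/2]$. Put $\rho=\omega^{-1/N}$.*

(i) *The empirical distribution of $r_1/\rho,\dots,r_l/\rho$ converges weakly to the law with density*

$$\frac{2}{\pi\beta^*r}\log\frac{\sin\beta^*+\sqrt{r^2-\cos^2\beta^*}}{\sqrt{|r^2-1|}},\qquad r>\cos\beta^*. \tag{2.1}$$

*For $\beta^*=0$ this is read as $2/(\pi r\sqrt{r^2-1})$ on $r>1$. The mass beyond $r=1$ is $1-\beta^*/\pi$.*

(ii) *For each $r\ge1$,*

$$\frac1{B(\hat G)}\int_{\|u\|>r\rho}|\hat G|\,\|u\|^k\ \longrightarrow\ \frac{\arcsin(r^{-1}\cos\beta^*)}{\pi/2-\beta^*}, \tag{2.2}$$

*where the limit is read as $1/r$ when $\beta^*=\pi/2$.*

PROOF. The first step is to compare $\hat G$ with the kernels of Section 1. Let $\hat\psi$ be the admissible function obtained from $\hat G$, with the bandwidth changed so that $U(\hat\psi)=U_0$. By (1.2) and Theorem 1, $\|\hat\psi\|_1\sim B_0$.

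Since $\hat G$ has the best bandwidth, $V(\hat G)/B(\hat G)^2=a/b$. The variable $t$ in $\hat\psi$ is therefore $\log(\|u\|/\rho')$, where

$$\rho'^N=\frac{bU_0}{a\sigma\|\hat\psi\|_1^2}\asymp\frac1{\omega d\beta}.$$

As $1\le d\beta\le\pi k$, we have $\rho'/\rho\to1$.

Write $Q(t)$ for $P/(\theta\|u\|^k)$, and $\bar Q$ for its truncation to $[-1,1]$. Then $Q$ is a combination of the $e^{-\nu t}$ with $\nu\in\Lambda\cup\{k\}$, and (0.2) becomes

$$Q=\bar Q+\lambda\hat\psi e^{-Nt},\qquad \bar Q\hat\psi=|\hat\psi|,$$

for some $\lambda>0$. The two parts of $\int Q\hat\psi=\|\hat\psi\|_1+\lambda U_0$ are in the ratio $B(\hat G)^2:V(\hat G)=b:a$. So $\lambda\sim1/S$ by (1.1).

Every admissible $\psi$ has $\int Q\psi=\int Q\hat\psi$, which rearranges to

$$\int(|\psi|-\bar Q\psi)+\frac\lambda2U(\psi-\hat\psi)=\|\psi\|_1-\|\hat\psi\|_1+\frac\lambda2\,(U(\psi)-U_0).$$

Both terms on the left are nonnegative. Take $\psi=\psi^{(M)}$ and use (1.11). Since $M$ is arbitrary in the bound for the second term, we obtain

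$$\int(|\psi^{(M)}|-\bar Q\psi^{(M)})\le\Big(\frac1{M-1}+o(1)\Big)B_0,\qquad U(\hat\psi-\psi_1)=o(k). \tag{2.3}$$

*Zeros with $t>0$.* Fix a compact interval $I\subset(0,\infty)$ and cut it at the zeros of $\cos\Omega$. There are $(1+o(1))(k/\pi)\int_I\eta\,dt$ cells. Call a cell bad if $Q\cos\Omega\le0$ throughout it.

By (1.7), $\psi^{(M)}$ may be replaced in the first part of (2.3) by $S\tanh v\;g_M(\Omega)1_{t>0}$. Each complete bad cell then contributes at least $B_0/(Ck)$, with $C$ independent of $M$. So there are $o(k)$ bad cells. Two adjacent good cells contain points at which $Q$ has opposite signs. Hence the number of zeros of $Q$ in $I$ is at least

$$(1-o(1))\,\frac k\pi\int_I\eta\,dt. \tag{2.4}$$

*Zeros with $t<0$.* Suppose $\beta^*>0$, and consider the line $z=1-N/2+ik\eta$, with $v=\beta\eta$. Writing $C_\nu=\cos(\beta_\nu+iv)$, we have

$$R(z)=\frac{\sin\beta}{\overline{C_{k-1}}}\prod_{\nu\in\Lambda}\frac{C_{\nu+1}}{\overline{C_{\nu-1}}}.$$

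The modulus telescopes to $\sin\beta/|C_0|$ or $\sin\beta/|C_1|$, so $|F_1|\asymp\operatorname{sech}v$ on this line. By the trapezoidal rule, the argument of $R$ is $k\tilde\Phi+O(1/k)$, with all derivatives, on compact subsets of $\eta>0$. Here

$$\tilde\Phi=-\int_0^1\arg(\cos\beta x\cosh v+i\sin\beta x\sinh v)\,dx,\qquad \tilde\Phi'=\tfrac12\log\Big(1-\frac{\sin^2\beta}{\cosh^2v}\Big).$$

Note that $\tilde\Phi''>0$. For $\log\cos\beta<t<0$ let $\eta(t)$ solve $\tilde\Phi'(\eta)=t$.

By Plancherel's theorem, restricting $|\eta|$ smoothly to a large compact subset of $(0,\infty)$ changes $\psi_1e^{(1-N/2)t}$ by an arbitrarily small multiple of $\sqrt k$ in $L^2$. Apply (1.6) and the second part of (2.3). On a fixed compact interval $I\subset(\log\cos\beta^*,0)$,

$$\int_I\big(\hat\psi e^{-Nt/2}-\sqrt k\,A\cos\tilde\Omega\big)^2dt=o(k),$$

where $A\asymp1$ and $\tilde\Omega'=-k\eta+O(1)$. Cut $I$ at the zeros of $\cos\tilde\Omega$. A complete cell on which $\hat\psi\cos\tilde\Omega\le0$ contributes at least $1/C$, so there are $o(k)$ such cells. Thus (2.4) holds here too.

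Integration by parts gives

$$\int_0^\infty\eta\,dt=\Phi(\infty)-\Phi(0+)=\frac{\pi-\beta}2,\qquad \int_{\log\cos\beta}^0\eta\,dt=\tilde\Phi(0+)-\tilde\Phi(\infty)=\frac\beta2 .$$

The lower bounds (2.4) therefore account for $k/2\sim l$ zeros, which is all there are. So the limit law in $t$ is $(2/\pi)\eta\,dt$. Solving for $v=\beta\eta$ in terms of $r=e^t$ gives the logarithm in (2.1) on both sides of $r=1$. This proves (i).

*The bias.* Let $\hat\mu=|\hat\psi|\,dt/B_0$, whose total mass tends to 1. Pass to a subsequence along which $\hat\mu$ converges vaguely on $(0,\infty)$ to a measure $\mu$. By (1.8) and (1.10), for every $\epsilon$,

$$\liminf\int_{t>0}\operatorname{Re}\big(\overline{D^2}e^{i\Omega}\big)\operatorname{sgn}\hat\psi\;d\hat\mu\ge1-2\pi\epsilon .$$

For fixed $\epsilon$, $D$ tends to 0 at both ends of $(0,\infty)$, uniformly in $\beta$. Hence $\mu$ has mass 1. As $\epsilon\to0$, $D\to1$ on compact sets. Hence $e^{i\Omega}\operatorname{sgn}\hat\psi\to1$ in $\hat\mu$-measure.

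Fix $x>0$ and repeat (1.9) with $E(z)(e^{xz/k}-e^{-x/a})$ in place of $E$. On the left edge the new factor is at most $C\min(1,|v|)$ in modulus. By (1.3) the new $\tilde q$ has $\|\tilde q\|_2^2\le CN\beta^2\le Ck$. Integration against $\hat\psi-\psi_1$ removes all the residues, so (2.3) gives

$$\int\big[q(t+x/k)-e^{-x/a}q(t)\big](\hat\psi-\psi_1)\,dt=o(k)=o(SB_0).$$

Let $\mu^*$ be the limit of the probability measures $S\tanh v\,dt/(2B_0)$. Insert (1.7), (1.8) and $\Omega(t+x/k)=\Omega(t)-x\eta+o(1)$. In the limit,

$$\int\operatorname{Re}\big[\overline{D^2}\,(e^{-ix\eta}-\lim e^{-x/a})\big]\,d(\mu-\mu^*)=0 .$$

Letting $\epsilon\to0$ shows that the positive variable $\eta$ has the same cosine transform under $\mu$ and $\mu^*$. Thus $\mu=\mu^*$, and integrating the density given by (1.5) yields (2.2). ∎

When $d$ is fixed, $\rho\to1$ and (2.1) is $2(\pi^2r)^{-1}\log|(1+r)/(1-r)|$. In particular, the radius of the support of $\hat G$ tends to infinity.

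## 3. Remarks and examples

**A. An explicit kernel.** Let $G_*$ be the kernel of order $k$ of the form

$$G_*(u)=\frac{P_*(\|u\|^2)}{1+\|u\|^{2k+d}},\qquad \deg P_*\le l .$$

It is the equivalent kernel of a local polynomial fit of degree $k-1$ with weight $1/(1+\|u\|^N)$, and it is found from linear equations.

At bandwidth $h$ its tails are $O(h^{2k-2l}\|x\|^{2l-N})$, and $2k-2l>k$. Their contribution to the bias from outside a fixed neighborhood of 0 is therefore $o(h^k)$. So $c(G_*)$ governs the risk just as it does for compactly supported kernels.

**THEOREM 3.** *There is an absolute constant $C$ such that $G_*$ has efficiency at least $C^{-b}$ for all $k$ and $d$. As $k\to\infty$, its efficiency is at least $(\pi^2/32-o(1))^b$, uniformly in $d$. In particular it tends to 1 when $d/k\to0$.*

PROOF. The transform of $\|u\|^{2j}/(1+\|u\|^N)$ is $\sigma\pi/(N\sin(\beta_{k-2j}-w))$. The function $R$ changes sign under $z\mapsto z+N$, vanishes at $\pm i\infty$, and has simple poles at $k-2j$, $0\le j\le l$, modulo $N$. By Liouville's theorem it is a combination of these transforms. So $R$ is the transform of a multiple of $G_*$.

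Let $\psi_*$ have transform $R$. Then $e^{-J/2}\psi_*$ is admissible, and (1.2) and (1.3) give

$$(c(G_*)/\bar c)^{1/b}=e^{-J/b}\,\|\psi_*\|_1^2/B_0^2. \tag{3.1}$$

By Lemma 1(ii), $|dR(ik\eta)/d\eta|\le Ck(1+|\eta|^{-1/4})(1+\eta^2)^{-1/2}$. Carlson's inequality then gives $\|\psi_*\|_1^2\le Ck$. By (1.4), $J=\log\cot\beta+2L(\beta)$, so $e^{-J/b}\le\min(1,\tan\beta)\le C\beta$. Thus (3.1) is bounded, and the first claim follows from Theorem 1.

The same use of Carlson's inequality shows that restricting $|\eta|$ smoothly to a large compact subset of $(0,\infty)$ changes $\psi_*$ by an arbitrarily small multiple of $\sqrt k$ in $L^1$, once $k$ is large. By (1.6), $\psi_*$ is within $o(\sqrt k)$ in $L^1$ of $S(\tanh v)^{1/2}\cos(k\Psi+\pi/4)1_{t>0}$. Hence

$$\|\psi_*\|_1\sim(4/\pi)B_0\,\mathbb E(\tanh v)^{-1/2},$$

where $t$ has the law $S\tanh v\,dt/(2B_0)$.

By (1.5), under this law $\tanh v=\tan\beta\tan(\pi bX/2)$ with $X$ uniform on $(0,1)$. An integration by parts gives $J/b=-\mathbb E\log\tanh v$. With $Y_b=-\frac12\log\tan(\pi bX/2)$, it follows that (3.1) is asymptotic to

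$$(16/\pi^2)\,\big(\mathbb E\,e^{Y_b-\mathbb EY_b}\big)^2 .$$

Both $Y_b$ and $Y_1-Y_b$ are decreasing functions of $X$, and $\mathbb EY_1=0$. Chebyshev's association inequality and Jensen's inequality give

$$\sqrt2=\mathbb Ee^{Y_1}\ge\mathbb Ee^{Y_b}\;\mathbb Ee^{Y_1-Y_b}\ge\mathbb Ee^{Y_b-\mathbb EY_b}.$$

So (3.1) is at most $32/\pi^2+o(1)$, and Theorem 1 finishes the proof. ∎

**B. Efficiencies of the polynomial kernels.** For an integer $\gamma\ge0$, let $G_\gamma$ be the kernel of order $k$ equal to $(1-\|u\|^2)^\gamma$ times a polynomial of degree at most $l$ in $\|u\|^2$ on the unit ball, and 0 outside. The values $\gamma=0,1,2$ correspond to local polynomial fits with uniform, Epanechnikov and biweight weights.

**COROLLARY.** *For fixed $d$ and $\gamma$, as $k\to\infty$,*

$$c(k,d)\sim\omega\,(k/\pi^2)^d,\qquad c(G_\gamma)\sim\omega\,(k/2\pi)^d .$$

*Thus the efficiency of $G_\gamma$ tends to $(2/\pi)^d$.*

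PROOF. Here $b\to0$ and $N^b\to1$, so $\bar c\sim\Pi^2/\omega$. Put

$$\Pi_0=\prod_{j=1}^l\Big(1+\frac d{2j}\Big)\sim\omega\,(k/2\pi)^{d/2},\qquad \phi(x)=\log\frac{\sin x}x .$$

Then

$$\log(\Pi/\Pi_0)=\sum_{j=1}^l\big[\phi(\beta_{2j+d})-\phi(\beta_{2j})\big]\to\frac d2\int_0^{\pi/2}\phi'=\frac d2\log\frac2\pi .$$

With Theorem 1 this proves the first formula.

The function $T(s)=\int G_\gamma\|u\|^s$ is rational and is $O(|s|^{-\gamma-1})$ at infinity. Its zeros, its poles and the value $T(0)=1$ force

$$T(s)=\prod_{j=1}^l\Big(1-\frac s{2j}\Big)\Big/\prod_{j=0}^{l+\gamma}\Big(1+\frac s{d+2j}\Big).$$

On the line $s=-d/2+iy$ this gives

$$|T|=\Pi_0\,\frac d{|d/2+iy|}\prod_{j=l+1}^{l+\gamma}\frac{d+2j}{|d/2+2j+iy|}.$$

By Plancherel's theorem and dominated convergence, $V\sim\Pi_0^2/\omega$. Moreover

$$k^{-C}\le|T(k+ik^2)|\le B\le(\omega V)^{1/2}$$

for large $k$. Hence $B^{2b}\to1$ and $c(G_\gamma)\sim V$. ∎

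**C. Estimating at an endpoint.** When $d=1$ and 0 is a left endpoint of the support, the integrals in (0.1) are taken over $[0,\infty)$; see Section 3A of [11]. Call the resulting constant $c_+(k)$.

The map $G\mapsto G(\|x\|^2)/\pi$ takes kernels of order $k$ on the half-line onto radial kernels of order $2k$ in the plane. It preserves $B$ and divides $V$ by $\pi$. Therefore

$$c_+(k)=\pi^{2k/(2k+1)}\,c(2k,2)\sim4k^2/\pi^2 .$$

As $k\to\infty$, local polynomial fits of degree $k-1$ with uniform or triangular weights have limiting efficiency $4/\pi^2\approx.41$. The weight $1/(1+u^{2k+1})$ has limiting efficiency 1.

**D. Small orders.** Theorem 1 gives no numerical error bound for a particular $k$, and for fixed $k$ and $d\to\infty$ it determines $c(k,d)$ only within a bounded factor. Table 1 compares the formula with the one-dimensional constants computed in [11].

TABLE 1

| $k$ | Interval | Constant in [11] | From (0.4) |
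|---|---|---|---|
| 1 | $(-\infty,\infty)$ | .693 | .57 |
| 2 | $(-\infty,\infty)$ | .576 | .57 |
| 3 | $(-\infty,\infty)$ | .901 | .87 |
| 4 | $(-\infty,\infty)$ | .96 | .99 |
| 2 | $[0,\infty)$ | 2.81 | 2.98 |
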